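# AN EXPONENTIAL LOWER BOUND FOR APPROACHING STATIONARY POINTS OF A SUM OF TWO LIPSCHITZ FUNCTIONS BY SPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental proximal (sub)gradient methods are known to approach the stationary points of a sum of Clarke-regular functions, provided the iterates are bounded and a Sard-type condition holds. We show that the worst-case cost of doing so is exponential in the dimension $n$, already for two 1-Lipschitz summands and a small fixed accuracy. The bound applies to all randomized methods whose steps minimize globally one summand plus an arbitrary function. It also applies when each summand is processed without restriction and only the bits passed between the two are counted. For summands with $\rho$-Lipschitz gradients, and for large $n$ and $\rho$, the bound is $\min\{\rho^{1-\eta},2^{cn}\}$. Here $\eta\in(0,1)$ is arbitrary, and the accuracy and $c>0$ depend only on $\eta$.

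**Key words.** proximal gradient methods, incremental methods, nonconvex optimization, lower bounds, communication complexity.

**MSC codes.** 90C26, 90C60, 65K05, 68Q11

## 1. Introduction.

This paper concerns the cost of approaching a stationary point of the problem

$$\min_{x\in\mathbb R^n} f(x):=\sum_{i=1}^m f_i(x), \tag{1.1}$$

where the $f_i$ are Lipschitz-continuous and Clarke-regular, and are accessed one at a time. A typical access is a subgradient evaluation or a proximal step

$$y\in\arg\min_x\Big(\beta f_i(x)+\frac12\|x-z\|^2\Big). \tag{1.2}$$

Solodov [17] analyzes a broad family of methods made of such steps, with momentum terms and constraints allowed. Under conditions on the parameters that include vanishing nonsummable stepsizes, he proves that bounded iterates have only stationary accumulation points if the stationary values are nowhere dense. Related asymptotic results cover tame functions [10] and other splitting schemes [2]. For weakly convex functions there are also dimension-free rates, which depend on the modulus of weak convexity [9]. We ask whether some incremental method can make the guarantee of [17] quantitative without such a modulus.

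The known lower bounds do not answer this question. Kornowski and Shamir [15] show that exponentially many calls to a *local* oracle are needed to get near an approximately stationary point of a Lipschitz function. See [18, 14] for regular functions. But the step (1.2) is not local. Suppose that $m=1$, $f\ge0$ and $f(0)\le1$. One exact step with $z=0$ and $\beta=2/\varepsilon^2$ then gives $-y/\beta\in\partial f(y)$ and $\|y/\beta\|\le\varepsilon$. So a single proximal step solves the hard instances of those papers.

We show that this advantage disappears for $m=2$. For every $\eta\in(0,1)$ there are $\varepsilon,c>0$ with the following property. Let the two summands be nonnegative and 1-Lipschitz, with $\rho$-Lipschitz gradients and $f(0)\le1$. Then, for large $n$ and $\rho$, getting within distance $1/100$ of a point where $\|\nabla f\|\le\varepsilon$ has worst-case cost at least

$$\min\{\rho^{1-\eta},\,2^{cn}\}. \tag{1.3}$$

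The cost can be the number of bits exchanged by two parties, each of which knows one summand completely (Theorem 3.7). It can also be the number of exact global minimizations, in real arithmetic, of one summand plus an arbitrary function (Theorem 3.8).

Elementary methods use $O(\min\{\rho,2^{Cn}\})$ calls at fixed accuracy (Proposition 3.9). Hence the complexity on the regular class is $2^{\Theta(n)}$. Also, in high dimension no splitting method can lower the exponent of $\rho$ in the classical gradient bound for all fixed accuracies. The hard instances are favorable for the asymptotic theory: they are coercive, they have a single stationary point, and the gradient flow from the origin gets close to that point in a time independent of $n$ and $\rho$.

We next describe the closest earlier work and the ideas taken from it. The bound $\Omega(\rho/\varepsilon^2)$ of [7] is for local oracles, and it does not keep the Lipschitz modulus of $f$ within a fixed multiple of $\varepsilon$. The recent bounds [11, 13] also concern local oracles. Goldstein stationarity, a weaker goal than ours, is attainable by randomized methods at a dimension-free cost [21]. Proximal oracles are treated in [20] for convex sums.

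The two-party model for minimizing $f_1+f_2$ goes back to [19]. Communication lower bounds are known for fixed points [16], local search [3] and potential games [4]. From those papers we take the plan of lifting a path-following problem and storing the parties' local data in the variables. In [3, 4] the required accuracy, relative to the range of the objective, tends to zero as the bound grows. Paths whose vertices can be verified individually, and the removal of intermediate results by Bennett's method [5], are used in [1, 6, 12].

The new ingredient here is a recursive embedding of an exponentially long path into a sum of two functions. Outside a small ball, the gradient norm of the sum stays between two positive constants that do not depend on the depth of the recursion. This is what gives (1.3) at fixed accuracy.

Throughout, $\mathbb B(x,r)$ is a closed Euclidean ball, $\partial f$ is the Clarke subdifferential, and logarithms are binary. A function is $C^{1,1}$ if its gradient is Lipschitz-continuous, and $\operatorname{Lip}(\nabla F)$ is the corresponding modulus. When a pair of functions carries the subscripts $1,2$, the same letter without a subscript denotes their sum. Thus $G=G_1+G_2$.

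## 2. Description of the methods.

Let $\mathcal F(n,\infty)$ be the set of pairs of 1-Lipschitz Clarke-regular functions $f_1,f_2:\mathbb R^n\to[0,\infty)$ with $f(0)\le1$. Let $\mathcal F(n,\rho)$ be the subset in which both functions have $\rho$-Lipschitz gradients. Put

$$S_\varepsilon=\{x\in\mathbb R^n\mid \operatorname{dist}(0,\partial f(x))\le\varepsilon\}.$$

A method is *$\varepsilon$-successful* on a family of pairs if, for each pair in the family, its output $\bar x$ satisfies

$$\operatorname{dist}(\bar x,S_\varepsilon)\le 1/100 \tag{2.1}$$

with probability at least $2/3$. Costs are measured in the worst case over the family and the random choices.

The first scheme works with exact real numbers.

**ALGORITHM 2.1. [Splitting with Global Subproblems]**

1. Using all previous answers and any random choices, select $i\in\{1,2\}$ and make one of the following calls.

   (a) Choose $x\in\mathbb R^n$ and receive the germ of $f_i$ at $x$. This includes $f_i(x)$ and $\partial f_i(x)$.

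   (b) Choose a proper function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Receive the lexicographically least global minimizer of $f_i+\varphi$, or the message that there is none.

2. Either return to Step 1, or stop and output any point $\bar x$.

The cost is the number of calls.

Calls of type (b) include (1.2) for every $\beta$, its constrained and Bregman versions, and the global minimization of $f_i$. The scheme therefore contains the three algorithms of [17] with exactly solved subproblems, whether a summand is treated by subgradient steps or by proximal steps. It also contains the Douglas–Rachford method. Stepsizes, momentum terms and the order of the summands may be chosen adaptively. The lexicographic rule fixes how ties are broken.

The second scheme does not restrict what is done with a summand.

**ALGORITHM 2.2. [Splitting with Arbitrary Computations]**

Party $i$ knows $f_i$, $i=1,2$. The parties share a source of randomness.

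1. The bits sent so far and the shared randomness designate a party. It performs any computation on its function and sends one bit.
2. On the basis of the bits sent and the shared randomness, either return to Step 1, or stop and output a point $\bar x$.

The cost is the number of bits.

## 3. Complexity analysis.

We use one external result, the lifting theorem of [8]. Let $\operatorname{IP}$ be the inner product modulo 2 on $\{0,1\}^k\times\{0,1\}^k$. Its discrepancy is at most $2^{-k/2}$, so that theorem specializes as follows.

**THEOREM 3.1.** [8, Theorem 1.2] *There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. Let $\Pi$ be a search problem on $\{0,1\}^M$, $M\ge2$, for which every randomized decision tree with error at most $2/5$ has depth at least $q$. Let $k\ge C_1\log M$, and let party $i$ hold $X_i\in(\{0,1\}^k)^M$. Then every protocol with shared randomness that solves $\Pi$ on the input $(\operatorname{IP}(X_1(j),X_2(j)))_{j\le M}$, with error at most $1/3$, uses at least $c_1(q-C_1)k$ bits.*

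A *path instance* of length $T$ over a finite alphabet $\Sigma$ is defined as follows. Put $\Lambda=\Sigma^2$. Both parties know a label $\lambda_0\in\Lambda$. For $t=1,\dots,T$, party $i$ holds a set $A_{i,t}\subset\Lambda$ and a map $\sigma_{i,t}:\Lambda\to\Sigma$. The path, and the promise made about it, are

$$\lambda_t=\big(\sigma_{1,t}(\lambda_{t-1}),\sigma_{2,t}(\lambda_{t-1})\big),\qquad A_{1,t}\cap A_{2,t}=\{\lambda_t\}. \tag{3.1}$$

The *entry* of party $i$ at $(t,\lambda)$ consists of $\sigma_{i,t}(\lambda)$ and the bit indicating whether $\lambda\in A_{i,t}$.

**LEMMA 3.2.** *For all large $T$ there is $\Sigma$ with $\log|\Sigma|=O(\log T)$ such that finding $\lambda_T$ with probability at least $2/3$ requires $\Omega(T)$ bits.*

*Proof.* Let $b=\lceil\log(100T)\rceil$. For $\xi\in\{0,1\}^{T+1}$ put $v_t=(\xi_{t-b+1},\dots,\xi_t)$, where $\xi_j=0$ for $j\le0$. For $0\le t\le T+1$ and $v\in\{0,1\}^b$, let $z(t,v)$ be $1$ if $v=v_t$ and $0$ otherwise. The problem $\Pi$ is to return $\xi_T$ given $z$. Any answer is allowed if $z$ is not of this form.

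Take $\xi$ uniformly at random, and take a deterministic tree of depth $q$ with $qb<T$. Run the tree with modified answers: its $j$th query $(t,v)$ is answered truthfully if $t\le jb$, and by $0$ otherwise. By induction, the first $j$ answers depend only on $\xi_1,\dots,\xi_{jb}$. In particular, the output is independent of $\xi_T$.

If the $j$th query has $t>jb$, then $v_t$ is uniform given $\xi_1,\dots,\xi_{(j-1)b}$, so the modified answer is false with probability $2^{-b}$. Hence the tree, run with true answers, succeeds with probability at most $1/2+q2^{-b}\le0.51$. By averaging, randomized trees with error $2/5$ have depth at least $T/b$. Theorem 3.1 with $M=(T+2)2^b$ and $k=\lceil C_1\log M\rceil\ge b$ now gives a bound of $\Omega(T)$ bits.

It remains to reduce the lifted problem to a path instance. Write $v\circ e$ for $v$ with its first bit deleted and the bit $e$ appended. Let $\Sigma=\{0,1\}^{b+2k}$ and

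$$s_i(t,v)=\big(v,\ X_i(t,v),\ X_i(t+1,v\circ1)\big).$$

For $\lambda=((v^1,p^1,q^1),(v^2,p^2,q^2))$ define $\sigma_{i,t}(\lambda)=s_i(t,v^1\circ\operatorname{IP}(q^1,q^2))$. Let $\lambda\in A_{i,t}$ mean that

$$v^1=v^2,\qquad \operatorname{IP}(p^1,p^2)=1,\qquad (v^i,p^i,q^i)=s_i(t,v^i).$$

The parties exchange $\lambda_0=(s_1(0,v_0),s_2(0,v_0))$ using $O(\log T)$ bits. Since $z(t,v_{t-1}\circ1)=\xi_t$, both relations in (3.1) hold with $\lambda_t=(s_1(t,v_t),s_2(t,v_t))$. Finally, $\lambda_T$ contains $\xi_T$. ∎

We now turn path instances into functions. Fix

$$\kappa=1/320,\qquad\theta=1/32,\qquad c_0=2\theta\kappa^2.$$

Fix a smooth function $\zeta$ with $\zeta=0$ on $(-\infty,1/2]$, $\zeta=1$ on $[1,\infty)$, and $0<\zeta'\le3$ on $(1/2,1)$. Put $Z(r)=(1+\zeta(3r/4))/2$. Then $Z$ is nondecreasing, $Z'(1)>0$, and $Z=1$ on $[4/3,\infty)$.

Let $\Omega_0\ni0$ be a maximal $10\kappa$-separated subset of $\mathbb B(0,20\kappa)\subset\mathbb R^d$. Comparing volumes gives $|\Omega_0|\ge2^d$. In any space $\mathbb R^p$ with $p\ge4d$, put

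$$E=\mathbb R^{2d}\times\{0\},\qquad \Omega=\Omega_0\times\Omega_0\times\{0\}\subset E.$$

The points of $\Omega$ are $10\kappa$-separated and have norm less than $0.09$.

The next definitions involve two numbers $L\ge1$ and $\varepsilon_0>0$, to be fixed in Lemma 3.6. A *profile* is a $C^{1,1}$ function $G_i:\mathbb R^p\to[0,1]$ such that

- **(P1)** $G_i(x)=Z(\|x\|)$ for $\|x\|\ge1$;
- **(P2)** $\|\nabla G_i\|\le L$ everywhere, and $\|\nabla G_i\|\le1$ on $\mathbb B(w,\kappa)$ for every $w\in\Omega$.

Two profiles form a *funnel with target* $w_*\in\Omega$ if their sum satisfies

- **(F1)** $G(x)=2\theta\|x-w_*\|^2$ on $\mathbb B(w_*,\kappa)$, and $G\ge c_0$ elsewhere;
- **(F2)** $\|\nabla G\|\ge\varepsilon_0$ on $\mathbb B(0,1)\setminus\mathbb B(w_*,\kappa)$, and $\|\nabla G\|\ge\theta\kappa$ on $\mathbb B(w,\kappa)$ for every $w\in\Omega\setminus\{w_*\}$.

We shall build a funnel for a long piece of the path from funnels for shorter pieces, keeping the same $L$ and $\varepsilon_0$. Until these two numbers are fixed, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $L$, $\varepsilon_0$, $p$, $d$ or the parties' data.

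A *ball system* is a finite family of disjoint balls $\mathbb B(u_j,r)$, $j\in I$, known to both parties, together with subsets $I_1,I_2\subset I$. Party $i$ *accepts* the balls in $I_i$. Its *well function* is

$$W_i(x)=\zeta(\|x-u_j\|/r)\ \text{ on }\mathbb B(u_j,r),\ j\in I_i,\qquad W_i(x)=1\ \text{ elsewhere}.$$

The system is *sound* if exactly one ball is accepted by both parties. We call it the *true* ball. Outside its interior, $W\ge1$.

A *stage* is a pair of $C^{1,1}$ functions $F_i(x,\tau)$, where $x\in\mathbb R^p$ and $\tau$ ranges over a compact interval. The variable $\tau$ will become a new coordinate, and $\nabla$ includes the derivative in $\tau$. Near each end of the interval, our stages have the form

$$F_i=a(\tau)\,(W_i-1/4),\qquad a>0,\quad a'>0, \tag{3.2}$$

for a fixed ball system. We call $a$ the *amplitude*. The first kind of stage only moves the balls.

**LEMMA 3.3.** *Consider two ball systems with the same $I,I_1,I_2$, where $|I|\le|\Omega|$. Suppose that their centers lie in $E\cap\mathbb B(0,1/8)$ and that their radii are $r,r'\le4\kappa$. Let $a$ be smooth on a compact interval, with $a>0$ and $a'>0$.*

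*The first system can be moved to the second through ball systems inside $\mathbb B(0,1/5)$, at rest near both ends of the interval, so that the following holds. The functions (3.2), formed with the moving well functions, satisfy $\|\nabla F_i\|\le C$ and $\operatorname{Lip}(\nabla F_i)\le C$. If the systems are sound, then $\|\nabla F\|\ge c$. The constants depend only on $r,r'$ and $a$.*

We call this stage a *transport*.

*Proof.* Let $J$ exchange the first $2d$ coordinates with the next $2d$, and choose distinct $w_j\in\Omega$, $j\in I$. Perform five moves in succession, with fixed smooth timings that are at rest between moves:

1. Shrink the radius to $\min\{r,r'\}$.
2. Translate ball $j$ by $Jw_j$.
3. Move the $E$-component of each center along a segment to its final value.
4. Translate ball $j$ by $-Jw_j$.
5. Enlarge the radius to $r'$.

In moves 2 and 4 the $E$-components keep the balls disjoint. In move 3 the components $Jw_j$ do so. Speeds and accelerations are bounded, which gives the upper bounds.

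On each ball, $W$ is a constant plus a multiple of $\zeta(\|x-u_j(\tau)\|/r(\tau))$. Hence $|\partial_\tau W|\le C\|\nabla_xW\|$, and therefore

$$a'|W-1/2|\le|\partial_\tau F|+a|\partial_\tau W|\le C\|\nabla F\|.$$

This gives the lower bound where $|W-1/2|\ge1/4$. At any other point $W<1$, so $x$ is in the true ball and the value of $\zeta$ is in $[1/8,3/8]$. There $\|\nabla_xF\|\ge c$. ∎

The second kind of stage passes between two nested systems. A *configuration of scale* $\mu\in(0,\kappa]$ consists of

- an *outer* system $\mathbb B(u,2\mu)$, $u\in K\subset\Omega$, with accepted sets $K_i$;
- an *inner* system $\mathbb B(u+\mu w,\mu\kappa)$, $(u,w)\in I\subset K\times\Omega$, with accepted sets $I_i\subset K_i\times\Omega$;
- a profile $G_{i,u}$ for each $i$ and each $u\in K_i$.

The configuration is *sound* if $K_1\cap K_2=\{u_*\}$, $I_1\cap I_2=\{(u_*,w_*)\}$, and $G_{1,u_*},G_{2,u_*}$ form a funnel with target $w_*$.

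In the next lemma, $\partial_\tau F$ has to change sign on most of the central part of the true outer ball. A scaled copy of the funnel keeps the gradient away from zero at that moment. The copy is switched on and off quadratically, so the two components of the gradient compensate for each other and neither $L$ nor $\varepsilon_0$ deteriorates.

**LEMMA 3.4.** *Let a configuration of scale $\mu$ be given, with $\operatorname{Lip}(\nabla G_{i,u})\le R$, and let $a_0>0$. On any nondegenerate compact interval there is*

(a) *a stage, called a* split, *from the outer system with amplitude $a_0$ to the inner system with amplitude $A=a_0+12\mu$;*

(b) *if $5a_0\le c_0\mu$, a stage, called a* merge, *from the inner system with amplitude $a_0$ to the outer system with amplitude $A=3a_0+6\mu$.*

*In both cases $F_i$ uses only the data of party $i$, and $-A/4\le F_i\le A+\mu$. There are $c,C$, depending only on $\mu$, $a_0$ and the interval, such that the following hold whenever $L\ge C$ and $\varepsilon_0\le c$:*

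(i) $\|\nabla F_i\|\le L$ *and* $\operatorname{Lip}(\nabla F_i)\le R/\mu+CL$;

(ii) $\nabla_xF_i=0$ *and* $c\le\partial_\tau F_i\le C$ *for* $\|x\|\ge1/4$;

(iii) *if the configuration is sound, then $\|\nabla F\|\ge\varepsilon_0$ everywhere.*

*Proof.* Let $W_i$ and $N_i$ be the outer and inner well functions. Accepted inner balls lie where $W_i=0$, so $W_i\le N_i$. Put $U_i(x)=G_{i,u}((x-u)/\mu)$ on $\mathbb B(u,2\mu)$ for $u\in K_i$, and $U_i=1$ elsewhere. By (P1), $U_i$ is $C^{1,1}$.

Parametrize the interval affinely by $s\in[-3,3]$, so that $\partial_\tau$ is a fixed positive multiple of $\partial_s$. We take

$$F_i=a(s)(W_i-1/4)+b(s)(N_i-1/4)+\gamma(s)U_i \tag{3.3}$$

for a curve $(a,b,\gamma)$ in $[0,\infty)^3$. If $v$ is the velocity of this curve, then

$$\partial_sF=D_v(W,N,U):=v_1(W-1/2)+v_2(N-1/2)+v_3U.$$

*Choice of the curve.* Consider the sets of triples

$$O=\{(W,N,U)\in[1,2]^3\mid W\le N\},\qquad P=\{0\}\times[1,2]\times[c_0,2],$$

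and the open convex cones

$$\mathcal V=\{v\mid v_1+v_2>0,\ D_v>0\text{ on }O\},\qquad \mathcal V_\pm=\{v\in\mathcal V\mid \pm D_v>0\text{ on }P\}.$$

The vector $v^\circ=(3,1,0)$ belongs to $\mathcal V$, and $D_{v^\circ}(0,2,U)=0$ for all $U$.

For a split, use the polygon with vertices

$$(a_0,0,0),\ \ (a_0+\mu,0,0),\ \ (a_0+6\mu,0,\mu),\ \ (0,a_0+11\mu,0),\ \ (0,a_0+12\mu,0).$$

For a merge, use

$$(0,a_0,0),\ \ (0,2a_0,0),\ \ (3a_0,0,\mu),\ \ (3a_0+5\mu,0,0),\ \ (3a_0+6\mu,0,0).$$

Call the edge vectors $e_1,\dots,e_4$. Direct substitution gives $(1,0,0),(5,0,\pm1)\in\mathcal V_-$ and $(0,1,0)\in\mathcal V_+$. On $O\cup P$, the third edge of the split satisfies

$$D_{e_3}=(a_0+6\mu)(N-W)+5\mu(N-1/2)-\mu U\ge\mu/2,$$

and the second edge of the merge satisfies $D_{e_2}\ge c_0\mu-9a_0/2>0$. Both of these edges also have $v_1+v_2>0$. So in either polygon, $e_1,e_2$ lie in one of the cones $\mathcal V_\pm$, and $e_3,e_4$ lie in the other.

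Start at the first vertex and move with velocity $\sum_l\chi_l(s)e_l$, where

$$\chi_1(s)=\tfrac12(-1-s)_+,\quad \chi_2(s)=(1-|s+1|)_+,\quad \chi_3(s)=\chi_2(-s),\quad \chi_4(s)=\chi_1(-s).$$

Each $\chi_l$ has integral 1 over $[-3,3]$, and $\int_{-3}^s\chi_l$ is nonincreasing in $l$. Hence the curve stays in the convex hull of the vertices. It passes through the middle vertex at $s=0$ and ends at the last vertex. Its velocity is in $\mathcal V_+\cup\mathcal V_-$ for $s\ne0$, and equals $|s|e_2$ or $|s|e_3$ for $|s|\le1$. Integration gives $1-s^2/2\le\gamma/\mu\le1-s^2/9$, and consequently

$$1-s^2\le(\gamma/\mu)^2\le1-s^2/9. \tag{3.4}$$

Now add $\psi(s)v^\circ$ to the curve, where $\psi\ge0$ is smooth, is supported in $(-1,1)$, and has $\psi'(0)>0$. This does not change $\gamma$. First choose $s_0\in(0,1)$ small, and then multiply $\psi$ by a small positive factor. We can thus arrange that

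$$\psi'>0,\qquad \gamma\ge\mu/2,\qquad b\le\mu\theta\kappa^2/12\qquad\text{for }|s|\le s_0, \tag{3.5}$$

while the velocity remains in $\mathcal V_+\cup\mathcal V_-$ for $|s|\ge s_0$. The velocity $v$ now belongs to $\mathcal V$ for every $s$. Compactness and the identity $D_{v^\circ}(0,2,U)=0$ give

$$a'+b'\ge c,\qquad D_v\ge c\ \text{ on }O,\qquad |D_v|\ge c\ \text{ on }P\text{ if }|s|\ge s_0, \tag{3.6}$$

$$|D_v(0,2,U)|\le C|s|\ \ (0\le U\le2),\qquad |D_v(0,2,U)|\ge c|s|\ \ (c_0\le U\le2). \tag{3.7}$$

The stage has the form (3.2) near both ends. The bounds on its values follow from $a+b\le A$ and $\gamma\le\mu$. For $\|x\|\ge1/4$ we have $W_i=N_i=U_i=1$, so (3.6) gives (ii).

*Proof of (i).* Suppose that $x\in\mathbb B(u,\mu)$ for some $u\in K_i$, and that $x$ is in no inner ball accepted by party $i$. Then $W_i=0$ and $N_i=1$, both with zero gradient, and $\partial_sF_i=D_v(0,2,2U_i)/2$. By (3.4) and (3.7),

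$$\|\nabla F_i\|^2\le(1-s^2/9)L^2+Cs^2\le L^2$$

for $L$ large. At all other points, (P1) and the second part of (P2) give $\|\nabla U_i\|\le C$, so $\|\nabla F_i\|\le C\le L$. Among the second derivatives of (3.3), which exist almost everywhere, the term $\gamma\nabla^2U_i$ has norm at most $R/\mu$. The others are bounded by $CL$.

*Proof of (iii).* Put $y=(x-u_*)/\mu$. There are five cases.

*Case 1: $\|y\|\ge2$.* At least one party has $W_i=N_i=U_i=1$. Hence $(W,N,U)\in O$, and $\partial_sF\ge c$.

*Case 2: $\|y\|\le1$ and $y$ is in none of the balls $\mathbb B(w,\kappa)$, $w\in\Omega$.* Here $W=0$ and $N=2$, both with zero gradient, and $U\ge c_0$. By (F2), (3.4) and (3.7),

$$\|\nabla F\|^2\ge(1-s^2)\varepsilon_0^2+cs^2\ge\varepsilon_0^2$$

for $\varepsilon_0$ small.

*Case 3: $y\in\mathbb B(w,\kappa)$ with $w\in\Omega\setminus\{w_*\}$.* At most one party accepts an inner ball here, so $(W,N,U)\in P$. For $|s|\ge s_0$, use (3.6). For $|s|\le s_0$, (F2) and (3.5) give

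$$\|\nabla_xF\|\ge\frac{\gamma\theta\kappa}{\mu}-\frac{3b}{\mu\kappa}\ge\frac{\theta\kappa}{4}.$$

In the last two cases $F$ is an explicit function of $s$ and one radius $r$, ranging over a compact rectangle. This function does not depend on the dimension or on the profiles. So it suffices to show that $\partial_rF$ and $\partial_sF$ never vanish together. We use the fact that each of $a,b,\gamma$ has zero derivative wherever it vanishes. This holds because each is nonnegative, and near an endpoint is either positive or identically zero.

*Case 4: $r=\|y\|\in[1,2]$.* Here

$$F=a\big(2\zeta(r/2)-1/2\big)+3b/2+2\gamma Z(r),\qquad \partial_rF=a\zeta'(r/2)+2\gamma Z'(r).$$

Case 1 covers $r=2$. Suppose that $r<2$ and $\partial_rF=0$. Then $s\ne0$, because $a(0)$, $\gamma(0)$ and $Z'(1)$ are positive. Also, either $r=1$ or $a=a'=0$. In both situations $\partial_sF=D_v(0,2,2Z(r))$, which is nonzero by (3.7).

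*Case 5: $r=\|y-w_*\|\in[0,\kappa]$.* By (F1),

$$F=-a/2+b\big(2\zeta(r/\kappa)-1/2\big)+2\theta\gamma r^2.$$

Suppose that $\partial_rF=0$. Then $\gamma r=0$ and $b\zeta'(r/\kappa)=0$, and in particular $\gamma'r^2=0$. If $b=0$ or $r\le\kappa/2$, it follows that $\partial_sF=-(a'+b')/2<0$. Otherwise $r=\kappa$ and $\gamma=0$. Then $s\ne0$, and $\partial_sF=D_v(0,2,c_0)\ne0$.

Thus $\|\nabla F\|\ge c\ge\varepsilon_0$ in all cases other than Case 2, which was settled directly. ∎

A *chain* is a finite sequence of stages on consecutive intervals of equal length that fill $[-3/8,-1/4]$. Transports alternate with splits or merges, and the first and last stages are transports. Adjacent stages have the same ball system and amplitude at their common endpoint. The chain starts with the single ball $\mathbb B(0,4\kappa)$, accepted by both parties. It ends with balls of radius $4\kappa$ centered in $\Omega$, at amplitude $3\theta/2$.

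A smooth function with positive derivative can be given any increasing end values and any positive end derivatives. We therefore choose the amplitudes of the transports so that the stages join into $C^{1,1}$ functions $F_i$, with $a'=2\theta$ at $\tau=-1/4$.

To obtain profiles we use the following operation. Given $C^{1,1}$ functions $\Phi_i$ on the unit ball with $0\le\Phi_i\le1/4$, put

$$G_i(y)=\zeta(\|y\|)Z(\|y\|)+\big(1-\zeta(\|y\|)\big)\Phi_i(y), \tag{3.8}$$

where the last term is zero outside the ball. Then $G_i$ takes values in $[0,1]$, satisfies (P1), and equals $\Phi_i$ on $\mathbb B(0,1/2)$. On the annulus $1/2\le\|y\|\le1$,

$$\nabla G=(1-\zeta)\nabla\Phi+\nu\,\frac{y}{\|y\|},\qquad \nu\ge0,\qquad (1-\zeta)+\nu\ge c. \tag{3.9}$$

Indeed, $\nu=2\zeta Z'+\zeta'(2Z-\Phi)\ge2\zeta Z'$, and $Z'(1)>0$.

**LEMMA 3.5.** *Consider a chain on $\mathbb R^p$ whose least scale is $\mu$ and whose profiles have $R$-Lipschitz gradients. There are $c,C$, depending only on the sequence of stage types, scales and amplitudes, such that the following holds for $L\ge C$ and $\varepsilon_0\le c$. Each party can turn its part of the chain into a profile $G_i$ on $\mathbb R^{p+1}$ with $\operatorname{Lip}(\nabla G_i)\le R/\mu+CL$. If all systems and configurations are sound, these profiles form a funnel whose target is the center $w_*$ of the final true ball.*

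*Proof.* Extend $F_i$ to $\tau\in[-1,-3/8]$ in the form (3.2), with the initial ball at rest. The estimates of Lemma 3.3 hold there too.

Let $W_i$ now denote the final well functions. Put $V_i=(1-W_i)\|x-w\|^2+16\kappa^2W_i$ on each accepted final ball $\mathbb B(w,4\kappa)$, and $V_i=16\kappa^2$ elsewhere. With $q(\tau)=\zeta(4\tau+3/2)$, define

$$\Phi_i(x,\tau)=\begin{cases}F_i(x,\tau)+7\theta/16,&-1\le\tau\le-1/4,\\[2pt] \theta\big[2(1+\tau)W_i(x)+q(\tau)V_i(x)+\tau^2\big],&-1/4\le\tau\le1.\end{cases}$$

The values and the gradients agree at $\tau=-1/4$. In the first range $\theta/16\le\Phi_i\le3\theta$, and in the second $0\le\Phi_i\le6\theta<1/4$. Define $G_i$ by (3.8), with $y=(x,\tau)$.

*Upper bounds.* For $\tau\le-1/4$ we have $\|\nabla\Phi_i\|\le L$ by Lemmas 3.3 and 3.4. For $\tau\ge-1/4$ we have $\|\nabla\Phi_i\|\le C$. Every point of the annulus satisfies

$$\|x\|\ge1/4\quad\text{or}\quad|\tau|>3/8. \tag{3.10}$$

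At such points $\|\nabla\Phi_i\|\le C$, by Lemma 3.3 and Lemma 3.4(ii), and so $\|\nabla G_i\|\le C$. On $\mathbb B((w,0),\kappa)$, $w\in\Omega$, the function $G_i$ equals either $\theta(\|x-w\|^2+\tau^2)$ or $\theta[2(1+\tau)+16\kappa^2+\tau^2]$. This proves (P2). The bound on $\operatorname{Lip}(\nabla G_i)$ follows from the two lemmas and the product rule.

Assume from now on that the chain is sound.

*The gradient of $\Phi$.* For $\tau\le-1/4$, the two lemmas give $\|\nabla\Phi\|\ge\varepsilon_0$. For $\tau\ge-1/4$,

$$\partial_\tau\Phi=\theta\,[2W+q'V+4\tau]. \tag{3.11}$$

Put $r=\|x-w_*\|$. If $r\ge4\kappa$, then $W\ge1$ and $\partial_\tau\Phi\ge\theta$. This gives the second part of (F2).

For $r\le4\kappa$, $\Phi$ is a fixed function of $(r,\tau)$, and $\partial_r\Phi>0$ when $2\kappa<r<4\kappa$. For $r\le2\kappa$ it equals $2\theta(qr^2+\tau^2)$. If in addition $\tau\le-1/8$, then $\partial_\tau\Phi\le2\theta(48\kappa^2-1/4)<0$. If $\tau\ge-1/8$, then $q=1$, and the gradient vanishes only at $r=\tau=0$. By compactness, $\|\nabla\Phi\|\ge c$ at all points with $\tau\ge-1/4$ outside $\mathbb B((w_*,0),\kappa)$.

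*The values.* For $\tau\le-1/8$ we have $\Phi\ge\theta/32\ge c_0$. For $\tau\ge-1/8$ we have $\Phi\ge3\theta/2$ if $r\ge4\kappa$, and $\Phi\ge2\theta(r^2+\tau^2)$ otherwise, with equality for $r\le2\kappa$. Since $G$ is a convex combination of $\Phi$ and $2Z\ge1$, (F1) follows.

*The annulus.* By (3.10), Lemma 3.3, Lemma 3.4(ii) and (3.11), we have $\|\nabla\Phi\|\ge c$ on the annulus. We claim that $\nu\le C\|\nabla G\|$ there.

Suppose first that $\|x\|\ge1/4$, or that $\tau<-3/8$ and $\|x\|\ge2\kappa$. Then $\langle\nabla_x\Phi,x\rangle\ge0$. Taking the inner product of (3.9) with $(x,0)$ gives $\|\nabla G\|\ge2\kappa\nu$. In the remaining cases, either $\tau>3/8$, or $\tau<-3/8$ and $\|x\|<2\kappa$. Then $\tau\,\partial_\tau\Phi>0$, and the last coordinate of (3.9) gives $\|\nabla G\|\ge3\nu/8$.

The claim follows. It implies $(1-\zeta)\|\nabla\Phi\|\le\|\nabla G\|+\nu\le C\|\nabla G\|$. The last inequality in (3.9) now gives $\|\nabla G\|\ge c$, which completes (F2). ∎

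We can now carry out the recursion. Fix an integer $Q\ge2$ and a path instance, and let $2^d\ge|\Sigma|^Q$. For $j=0,\dots,Q$, fix an injection $(\lambda^1,\dots,\lambda^j)\mapsto[\lambda^1,\dots,\lambda^j]$ of $\Lambda^j$ into $\Omega$. The empty tuple is sent to $0$. For $j=1$ we take $[(\sigma,\sigma')]=(\iota(\sigma),\iota(\sigma'),0)$, where $\iota:\Sigma\to\Omega_0$ is injective.

**LEMMA 3.6.** *There are an absolute constant $C_0\ge1$ and numbers $L,\varepsilon_0,C_Q$ depending only on $Q$ with the following property. Let $p\ge4d$, let $h,t\ge0$ be integers with $t+Q^h\le T$, and let $\lambda\in\Lambda$. From its own entries, party $i$ can construct a profile $G_i^{h,t,\lambda}$ on $\mathbb R^{p+2h}$ such that*

(i) $\operatorname{Lip}(\nabla G_i^{h,t,\lambda})\le C_Q(C_0Q)^h$;

(ii) *for $\lambda=\lambda_t$, the two profiles form a funnel with target $[\lambda_{t+Q^h}]$;*

(iii) *every point has a neighborhood on which the profile is determined by $h,t,\lambda$ and at most $C_Q(h+1)$ entries of party $i$.*

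*Proof.* For $h=0$, write $x=(x',x'')$ with $x'\in\mathbb R^d$, and apply (3.8) to

$$\Phi_1=2\theta\|x'-\iota(\sigma_{1,t+1}(\lambda))\|^2,\qquad \Phi_2=2\theta\|x''-(\iota(\sigma_{2,t+1}(\lambda)),0)\|^2.$$

Each function uses one entry. On the unit ball, $0\le\Phi_i\le1/4$ and $\|\nabla\Phi_i\|\le1$, so we obtain profiles for $L$ large. If $\lambda=\lambda_t$, then $\Phi=2\theta\|x-[\lambda_{t+1}]\|^2$. Its radial derivative on the annulus is at least $\theta$. By (3.9), the profiles form a funnel for $\varepsilon_0$ small.

To pass from $h$ to $h+1$, put $t_j=t+jQ^h$ and $\lambda^0=\lambda$. Party $i$ accepts a tuple $(\lambda^1,\dots,\lambda^j)$ if $\lambda^l\in A_{i,t_l}$ for all $1\le l\le j$. By (3.1), exactly one tuple of each length is accepted by both parties. We use two chains.

*The first chain computes $Q$ consecutive checkpoints of the path.* It has $Q$ splits, all of scale $\mu=\theta/(20Q)$. In the $j$th split:

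- the outer balls are centered at the points $[\lambda^1,\dots,\lambda^{j-1}]$;
- the profile attached to such a ball is $G_i^{h,t_{j-1},\lambda^{j-1}}$;
- the inner balls are indexed by the pairs $([\lambda^1,\dots,\lambda^{j-1}],[\lambda^j])$.

A ball is accepted when its tuple is. The transport after this split takes the ball of $(\lambda^1,\dots,\lambda^j)$ to the center $[\lambda^1,\dots,\lambda^j]$.

The initial amplitude is $\mu$, and each transport except the last adds $\mu$. After the last split the amplitude is $(13Q+1)\mu<3\theta/2$, so the last transport can raise it to $3\theta/2$. Lemma 3.5 gives profiles $\widehat G_i$ on $\mathbb R^{p+2h+1}$. If $\lambda=\lambda_t$, every configuration is sound by the induction hypothesis. The profiles then form a funnel with target $[\lambda_{t_1},\dots,\lambda_{t_Q}]$.

*The second chain discards all checkpoints but the last.* It has a split of scale $\mu_1=c_0\kappa/75$, and later a merge of scale $\kappa$. In both, the inner balls correspond to the $Q$-tuples and are accepted as before, and every attached profile of party $i$ is $\widehat G_i$.

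- In the split there is one outer ball, centered at $0$ and accepted by both parties. The inner indices are $(0,[\lambda^1,\dots,\lambda^Q])$.
- In the merge the outer balls are centered at the points $[\lambda^Q]$, and party $i$ accepts those with $\lambda^Q\in A_{i,t_Q}$. The inner indices are $([\lambda^Q],[\lambda^1,\dots,\lambda^Q])$.

The transport between these stages matches the balls of equal tuples. The last transport returns each outer ball of the merge to its own center, with radius $4\kappa$.

The initial amplitude is $\mu_1$, and each of the first two transports adds $\mu_1$. The merge thus starts with $a_0=15\mu_1$, so that $5a_0=c_0\kappa$, as required. It ends with $3a_0+6\kappa<3\theta/2$. Both configurations are sound if $\lambda=\lambda_t$. Lemma 3.5 gives profiles $G_i^{h+1,t,\lambda}$ satisfying (ii).

The stage types, scales and amplitudes of the two chains depend only on $Q$, and not on $h$. Hence one choice of a large $L$ and a small $\varepsilon_0$ satisfies the requirements at all levels.

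Let $R_h$ bound the gradient moduli at level $h$. Two applications of Lemma 3.5 allow us to take

$$R_{h+1}=\frac{R_h}{\mu\mu_1}+C=C_0QR_h+C,\qquad C_0=\frac{20}{\theta\mu_1},$$

where $C$ depends only on $Q$. This proves (i).

Near a given point, a chain involves at most two stages, of which at most one is a split or a merge. Since the closed balls of a system are disjoint, at most one ball of each system matters. Its acceptance is determined by at most $Q$ entries. Moreover, at most one attached profile is evaluated, near one point. Thus each chain adds at most $3Q$ entries to those needed for a single attached profile, which proves (iii). ∎

We first state the lower bound for arbitrary computations.

**THEOREM 3.7.** *For every $\eta\in(0,1)$ there are $\varepsilon,c_*>0$ and $n_0$ such that the following holds. For all $n\ge n_0$ and $\rho\in[n_0,\infty]$ there is a finite family $\mathcal H\subset\mathcal F(n,\rho)$ on which every $\varepsilon$-successful instance of Algorithm 2.2 costs at least $\min\{\rho^{1-\eta},2^{c_*n}\}$.*

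*For each pair in $\mathcal H$, both summands are $C^{1,1}$ and coercive, and $f$ has a unique stationary point $x^*$, with $\|x^*\|<0.09$. On $\mathbb B(x^*,\kappa)$, $f$ is a positive multiple of $\|x-x^*\|^2$. Outside this ball, $\|\nabla f\|>\varepsilon$.*

*Proof.* Choose $Q$ so large that $(C_0Q)^{1-\eta/2}\le Q$. All constants below depend only on $\eta$.

For a large integer $H$, let $T=Q^H$, take $\Sigma$ from Lemma 3.2, and let $d=\lceil Q\log|\Sigma|\rceil$. There is $C_2\ge C_Q+1$, independent of $H$, such that $4d+2H\le C_2H$. Choose the largest $H$ with

$$C_2H\le n,\qquad C_2(C_0Q)^H\le\rho.$$

This $H$ is large when $n_0$ is. By its maximality, $T\ge c\min\{\rho^{1-\eta/2},2^{n/C_2}\}$. With $c_*=1/(2C_2)$, it follows that

$$T\ge c\,\big(\min\{\rho^{1-\eta},2^{c_*n}\}\big)^{1+\eta/2}. \tag{3.12}$$

Let $\Psi$ vanish on $[0,1]$ and satisfy $\Psi'(r)=\min\{r-1,1\}$ for $r\ge1$. For each path instance, apply Lemma 3.6 with $p=n-2H$ and put

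$$f_i(x)=\frac{G_i^{H,0,\lambda_0}(x)+\Psi(\|x\|)}{L+1}. \tag{3.13}$$

Let $\mathcal H$ be the family of these pairs. The function $\Psi(\|\cdot\|)$ is coercive and 1-Lipschitz, and has a 1-Lipschitz gradient. Together with (P2), Lemma 3.6(i) and $L\ge1$, this gives $\mathcal H\subset\mathcal F(n,\rho)$.

Put $x^*=[\lambda_T]$. For $r=\|x\|\ge1$, the radial derivative of $(L+1)f$ is $2(Z'(r)+\Psi'(r))\ge c$. Take $0<\varepsilon<\min\{c,\varepsilon_0\}/(L+1)$. The stated properties of $f$ then follow from (F1) and (F2). In particular, $S_\varepsilon\subset\mathbb B(x^*,\kappa)$.

A point satisfying (2.1) is therefore within $\kappa+1/100<5\kappa$ of $x^*$. Since $\Omega$ is $10\kappa$-separated, this point determines $\lambda_T$. Each party can form (3.13) without communication. By Lemma 3.2 the cost is at least $cT$, and (3.12) gives the assertion for $n_0$ large. ∎

An exact real answer could carry unboundedly many bits, so the bound for Algorithm 2.1 needs one more argument.

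**THEOREM 3.8.** *After an increase of $n_0$, the lower bound of Theorem 3.7 holds for Algorithm 2.1, on the same family $\mathcal H$.*

*Proof.* Given a path instance, both parties run the algorithm on the pair (3.13), using their shared randomness. We show that each call can be simulated with $C\log^2T$ bits.

For a call of type (a) at $x$, party $i$ sends the positions and contents of the entries given by Lemma 3.6(iii). There are $O(\log T)$ entries, and each takes $O(\log T)$ bits. They determine the germ of $f_i$ at $x$.

For a call of type (b), party $i$ first sends one bit to say whether the requested minimizer $\hat x$ exists. If it does, the party sends the entries that determine $f_i$ near $\hat x$. Let $Y$ be the set of points at which $f_i$ has the same value for all path instances consistent with $\lambda_0$ and this message. Both parties know $Y$ and the restriction of $f_i$ to $Y$. Since $\hat x\in Y$, the point $\hat x$ is also the lexicographically least minimizer of $f_i+\varphi$ over $Y$. So both parties can determine it exactly.

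The number of calls is therefore at least $cT/\log^2T$. The conclusion follows from (3.12). ∎

For comparison, we record two upper bounds whose proofs are standard.

**PROPOSITION 3.9.** *Fix $\varepsilon\in(0,1]$. On $\mathcal F(n,\rho)$, $1\le\rho<\infty$, there is a deterministic $\varepsilon$-successful instance of Algorithm 2.1 with cost $O(\rho)$. On $\mathcal F(n,\infty)$, both schemes have deterministic $\varepsilon$-successful instances with cost $2^{O(n)}$. The constants depend only on $\varepsilon$.*

*Proof.* Start at the origin. A gradient step with stepsize $1/(2\rho)$ decreases $f$ by at least $\|\nabla f\|^2/(4\rho)$. So $S_\varepsilon$ is reached in at most $4\rho/\varepsilon^2$ steps.

For the second assertion let $\delta=1/100$. At the current point $x$, take an $\varepsilon\delta/8$-net of $\mathbb B(x,\delta)$ that contains $x$ and has at most $(1+16/\varepsilon)^n$ points. Evaluate $f$ on the net to within $\varepsilon\delta/16$. This costs $O(1)$ calls or bits per point. If some computed value is below the one at $x$ by at least $\varepsilon\delta/4$, move to that point. Each move decreases $f$ by at least $\varepsilon\delta/8$, so there are at most $8/(\varepsilon\delta)$ moves.

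When no move is possible, $f>f(x)-\varepsilon\delta$ on $\mathbb B(x,\delta)$, because $f$ is 2-Lipschitz. Then $f+\varepsilon\|\cdot-x\|$ attains its minimum over this ball at an interior point. That point belongs to $S_\varepsilon$, so $x$ satisfies (2.1). ∎

*Remark 3.10.* Theorems 3.7 and 3.8 remain valid under a constraint $x\in D$, where $D$ is any closed convex set containing the unit ball and $S_\varepsilon$ is defined through $\partial f+N_D$. Indeed, nonzero normal vectors occur only where $\|x\|\ge1$. They have a nonnegative radial component, and the radial derivative of $f$ exceeds $\varepsilon$ there.

If $D$ is compact, the iterates of the algorithms in [17] are bounded on our instances, and there is only one stationary value. Under the parameter conditions of that paper, the whole sequence of iterates therefore converges to $x^*$. Moreover, since $f(0)\le1$, the unconstrained gradient flow from the origin enters $\mathbb B(x^*,\kappa)$ by time $1/\varepsilon^2$.

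## 4. Concluding remarks.

At a sufficiently small fixed accuracy, approaching the stationary points of a sum of two 1-Lipschitz regular functions has worst-case cost $2^{\Theta(n)}$ in both models of splitting. So the convergence theorems of [17] cannot be supplemented by a subexponential bound on that class, whatever the stepsizes, momentum terms or subproblems. In high dimension, a gradient modulus $\rho$ must enter almost linearly.

The accuracy $\varepsilon$ in our construction is very small and depends on $\eta$, and we have not tried to optimize it. We do not know whether $\rho^{1-\eta}$ can be replaced by a multiple of $\rho$ at one fixed accuracy.
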